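# A Short Proof of the Composition Theorem for Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-David, Bshouty and Kushilevitz showed that a small-space equivalence-query algorithm for a class $\mathcal C$ yields an efficient algorithm for all functions $f(g_1,\ldots,g_m)$, where $g_1,\ldots,g_m\in\mathcal C$ and $f$ is arbitrary. We prove this with a single loop that keeps two growing sets of points. One short argument counts the negative counterexamples and another counts the positive ones. The two counts add, whereas in the original proof they multiply. A weighted vote then gives the originally stated bound for all values of the parameters.

## 1 Introduction

In the equivalence-query model of Angluin [A88], which is equivalent to the on-line model of Littlestone [L88], a learner proposes hypotheses and receives counterexamples until it finds the target. A basic question is whether efficient learnability survives taking boolean combinations of concepts.

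Ben-David, Bshouty and Kushilevitz [BBK97] proved that it does, provided that the given learner stores few examples and its hypotheses have small VC-dimension. They used this *composition theorem* to learn arbitrary functions of halfspaces in a fixed dimension. Bshouty [B98] later removed the space restriction for hypothesis classes of constant VC-dimension, and Bshouty and Mazzawi [BM06] treated composition with attribute-efficient learnable classes. The closure bounds for Littlestone dimension in [ABMS20, GGKM21] concern a fixed combining function $f$ and do not bound the running time.

In this paper we give a simpler proof of the theorem of [BBK97]. We keep the basic ingredients of that paper: a pool of hypotheses generated from all memory contents, pairs of points that the target separates and the pool does not, and Sauer's lemma. The algorithm of [BBK97] has eleven steps in two nested loops. For each pool it fills a three-valued table until a conflict occurs, and then starts again with a larger pool.

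Our observation is that the table, the inner loop and the restarts are all unnecessary. We predict 1 exactly on the cells of the pool that contain a stored positive example. Then the sign of a counterexample tells us how to count it:

- A negative counterexample advances the learning of some $g_i$.
- A positive counterexample occupies a new cell. Cells never merge, so one application of Sauer's lemma bounds these over the whole execution.

The resulting bound is smaller than that of [BBK97] by a factor of order $qm$, where $q$ is the query complexity of the given learner, when its number of stored examples and the VC-dimension are fixed.

To obtain the stated constant also when $qm$ is small, we add a weighted majority vote [LW94] over splitting copies of the algorithm, a technique found in [AL99]. This step replaces nothing in the original proof. It fills a gap there, because the original count omits the labels of the stored examples (see the remark in Section 3).

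The comparison above is with the text of [BBK97]. Of [B98] and [BM06] only the abstracts were available to us. As we recall it, [B98] runs the given learner on the possible labelings of a sample and counts these by a second use of Sauer's lemma. Our main proof needs neither step. We borrow both in Section 4.

**Organization:** Section 2 gives definitions and two standard facts. Section 3 proves the composition theorem. Section 4, which the main proof does not use, derives Bshouty's extension and the geometric applications from the same loop.

## 2 Preliminaries

### 2.1 Dual Class and VC Dimension

Let $\mathcal H\subseteq\{0,1\}^X$. Each $x\in X$ defines a function $h\mapsto h(x)$ on $\mathcal H$, and these functions form the *dual class* $\mathcal H^\perp$. Throughout, $v=\text{VC-dim}(\mathcal H^\perp)$.

**Claim 1 (Sauer's lemma [Sau72])** *A class of VC-dimension $w$ has at most $\sum_{j\le w}\binom tj\le t^w+1$ restrictions to a set of $t$ points. In particular, for $h_1,\ldots,h_t\in\mathcal H$, the vector $(h_1(x),\ldots,h_t(x))$ takes at most $t^v+1$ values as $x$ ranges over $X$.*

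The next fact serves only to show that $v$ is constant when $\text{VC-dim}(\mathcal H)$ is.

**Claim 2 ([Ass83])** *If $w=\text{VC-dim}(\mathcal H)$, then $v<2^{w+1}$.*

**Proof:** Suppose that $\mathcal H^\perp$ shatters $2^{w+1}$ functions, indexed as $h_S$ for $S\subseteq\{1,\ldots,w+1\}$. For each $j$ there is a point $x_j$ with $h_S(x_j)=1$ exactly when $j\in S$. Then $\mathcal H$ shatters $x_1,\ldots,x_{w+1}$, a contradiction. □

In [BBK97] this side inequality is printed as $v\le 2^w$. The three coordinate functions on $\{0,1\}^3$ have $w=1$ and $v=3$, so the form above is needed.

### 2.2 The Learning Model

An *equivalence query* on a hypothesis $h$ is answered either by YES, if $h$ equals the target, or by a *counterexample*, a point where the two differ. A counterexample is *positive* if the target is 1 there and *negative* otherwise. A deterministic algorithm *learns $\mathcal C$ by $\mathcal H$ with $q$ queries* if its hypotheses lie in $\mathcal H$ and, for every target in $\mathcal C$, it receives YES within $q$ queries. It therefore receives at most $q-1$ counterexamples.

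The algorithm is *$(k_1,k_2)$-space bounded* if its memory between queries consists of $k_2$ bits and an array of $k_1$ slots. Each slot is empty or holds a labeled example that the algorithm has received. Its next hypothesis is thus a function $Alg(S)$ of the memory content $S$. As in [BBK97], $Alg(S)\in\mathcal H$ is defined for every $S$. We let $T$ bound the time needed to produce a hypothesis or to evaluate one at a point.

The class $\mathcal C^\star$ consists of all functions $f(g_1,\ldots,g_m)$ with $m\ge1$, $g_i\in\mathcal C$ and $f:\{0,1\}^m\to\{0,1\}$ arbitrary. The class $\mathcal H^\star$ is defined in the same way. A learner for $\mathcal C^\star$ is given neither $f$ nor $m$.

## 3 The Composition Theorem

**Theorem 1 ([BBK97])** *Suppose that a $(k_1,k_2)$-space bounded algorithm learns $\mathcal C$ by $\mathcal H$ with $q$ queries, and let $v=\text{VC-dim}(\mathcal H^\perp)$. Then $\mathcal C^\star$ is learnable by $\mathcal H^\star$ with at most*
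$$(2qm+1)^{k_1v+1}\cdot2^{k_2v}$$
*queries on any target $F=f(g_1,\ldots,g_m)$. For fixed $k_1$ and $v$, the running time is polynomial in $q$, $m$, $2^{k_2}$ and $T$.*

**Proof:** Let $ALG$ be the given algorithm. For a finite set $A\subseteq X$, the *pool* $\mathcal H_A$ consists of the hypotheses $Alg(S)$, where $S$ ranges over all memory contents whose examples are points of $A$ with arbitrary labels. Each slot has $2|A|+1$ possible values, so
$$|\mathcal H_A|\le(2|A|+1)^{k_1}2^{k_2}.\tag{1}$$
Write $x\sim_A y$ if $h(x)=h(y)$ for all $h\in\mathcal H_A$. Enlarging $A$ enlarges the pool, and so refines this equivalence relation. The algorithm is as follows.

1. $A\leftarrow\emptyset$, $B\leftarrow\emptyset$.
2. Ask an equivalence query on the function that is 1 at $x$ exactly when $x\sim_A p$ for some $p\in B$. Halt on YES; otherwise let $z$ be the counterexample.
3. If $z$ is positive, insert $z$ into $B$ and go to 2.
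4. If $z$ is negative, choose $p\in B$ with $z\sim_A p$, insert $z$ and $p$ into $A$, and go to 2.

The hypothesis depends only on the values $h(x)$ for $h\in\mathcal H_A$, so it lies in $\mathcal H^\star$. The point $p$ in Step 4 exists because the hypothesis was 1 at $z$. Put $r=(q-1)m$.

**Claim 3** *There are at most $r$ negative counterexamples. Hence $|A|\le2r$.*

**Proof:** For the analysis only, start $m$ runs of $ALG$, the $i$-th with target $g_i$, and pause each at its first query. We will give these runs only counterexamples that lie in $A$. The pending hypothesis $h_i$ of the $i$-th run is therefore always in $\mathcal H_A$.

In Step 4 we have $F(z)=0$ and $F(p)=1$, so $g_i(z)\ne g_i(p)$ for some $i$. But $h_i(z)=h_i(p)$, since $z\sim_A p$. So one of the two points being inserted is a counterexample to $h_i$. Call it the *useful* point, give it to the $i$-th run, and pause that run at its next query. Each of the $m$ runs can receive at most $q-1$ counterexamples. □

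**Claim 4** *At any time, the number of positive counterexamples so far is at most $|\mathcal H_A|^v+1$.*

**Proof:** When a positive counterexample arrives, the hypothesis is 0 on it, so it is inequivalent to all the earlier ones. Refinement keeps them inequivalent. They therefore have distinct vectors $(h(x))_{h\in\mathcal H_A}$, and Claim 1 applies. □

By (1) and the two claims, the algorithm halts after at most
$$r+2+(4r+1)^{k_1v}\,2^{k_2v}\tag{2}$$
queries. Its running time is polynomial in (2), the pool bound (1), and $T$.

*The exact constant.* Put $K=2^{k_1v}$ and $u=(2qm+1)^{k_1v}2^{k_2v}$, so that the desired bound is $(2qm+1)u$. Claim 4 allows at most $u+1$ positive counterexamples if $|A|\le r$, and at most $Ku+1$ if $|A|\le2r$.

If $k_1v=0$ or $q=1$, then (2) is at most $2qm+u\le(2qm+1)u$, and we are done. Assume otherwise, so that $u\ge2qm+1\ge5$. Now (2) is at most $(K+1)u$, which suffices whenever $2qm\ge K$. To cover every $m$ with one learner, note that the proof of Claim 3 needs only the useful point to be inserted. We do not know which point that is, so we try both and vote.

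Keep weighted copies of the algorithm, starting with one copy of weight 1. Query the weighted majority of their hypotheses, which lies in $\mathcal H^\star$. Every copy that errs on the counterexample halves its weight and processes the counterexample. On each of its first $2K$ visits to Step 4, counting those of its ancestors, a copy splits in two. One child inserts only $z$, the other only $p$, and they share the weight equally. On later visits it inserts both points.

The erring copies carry at least half of the weight, so after $L$ counterexamples the total weight is at most $(3/4)^L$. Follow the copy that takes the useful point at every split. Claims 3 and 4 apply to it. If it has received $b$ positive counterexamples, then it has been halved at most $b+r$ times and split at most $r$ times. Hence $2^{-(b+2r)}\le(3/4)^L$, and so $L<\frac52(b+2r)$. Recall that $2r+1\le u$.

- If $r\le2K$, this copy has $|A|\le r$. Then $b+2r\le2u$, and $L<5u\le(2qm+1)u$.
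- If $r>2K$, then $b+2r\le(K+1)u$, and $L<(4K+1)u\le(2qm+1)u$.

In both cases $L+1\le(2qm+1)u$, as required. There are at most $2^{2K}$ copies, each with $|A|\le2L$ and $|B|\le L$. So the running time remains polynomial for fixed $k_1$ and $v$. □

**Remark:** The proof in [BBK97] counts $(2qm+1)^{k_1}2^{k_2}$ memory contents over $2qm$ points, which allows each point only its label under $F$. A run on $g_i$, however, needs the labels under $g_i$.

For example, let $\mathcal C=\mathcal H$ consist of the empty set and the singletons. Let $Alg$ return $\{x\}$ on the memory content $(x,1)$, and $\emptyset$ otherwise. Here $q=2$, $k_1=v=1$ and $k_2=0$. If $F=X\setminus\{a\}$, the labels of $F$ never generate $\{a\}$, and the pool cannot express $F$ until all the other $|X|-1$ points have been seen.

Allowing both labels repairs that proof, but changes $2qm+1$ to $4qm+1$ in the count. Thus Claims 3 and 4 alone already improve on the repaired original argument.

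From (2) and Claim 2, with no vote, we get the form of the theorem used in applications.

**Corollary 2** *Let $\text{VC-dim}(\mathcal H)=O(1)$, and suppose that an $(O(1),O(\log\log|X|))$-space bounded algorithm learns $\mathcal C$ by $\mathcal H$ with $q$ queries. Then Steps 1–4 learn $\mathcal C^\star$ by $\mathcal H^\star$ with $poly(q,m,\log|X|)$ queries, in time $poly(q,m,\log|X|,T)$.*

## 4 Extensions

The space bound served only to provide a small pool. With a different pool, the same loop proves Bshouty's extension. As before, we take $ALG$ to produce a hypothesis in $\mathcal H$ within time $T$, whatever answers it has been given.

**Theorem 3 (after [B98])** *Suppose that $ALG$ learns $\mathcal C$ by $\mathcal H$ with $q$ queries. Let $w=\text{VC-dim}(\mathcal H)$ and $r=(q-1)m$. Then $\mathcal C^\star$ is learnable by $\mathcal H^\star$ with at most $r+2+((2r)^w+1)^v$ queries. For fixed $w$, the time is polynomial in $q$, $m$ and $T$.*

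**Proof:** Use Steps 1–4, with $\mathcal H_A$ now the set of pending hypotheses of a family of paused runs of $ALG$. Initially the family has one run, paused at its first query.

Insert points into $A$ one at a time. When a new point $x$ is inserted, keep every run and also make a copy of it. If the run has hypothesis $h$, let $\lambda$ label the old points as $h$ does, and label $x$ by $1-h(x)$. Answer the copy's queries with counterexamples from $\lambda$ until its hypothesis agrees with $\lambda$, and then add it to the family. Abandon the copy if it would exceed $q$ queries in total.

Two properties follow by induction on the insertions.

First, the hypotheses of different runs differ on $A$. So $|\mathcal H_A|\le|A|^w+1$ by Claim 1.

Second, for each $g\in\mathcal C$ the family has a run whose counterexamples were all correct for $g$ and whose hypothesis $h$ agrees with $g$ on $A$. Indeed, if $h(x)=g(x)$, the same run serves after $x$ is inserted. Otherwise $\lambda$ agrees with $g$, so the copy is not abandoned, and it serves.

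Take these runs for $g_1,\ldots,g_m$ in the proof of Claim 3. Each Step 4 advances at least one of them, so Claim 3 holds. The pool only grows, so Claim 4 holds too. The query bound follows, and by Claim 2 the time is polynomial for fixed $w$. □

The geometric results of [BBK97] now follow without a space-bounded halfspace learner. We use the theorem of Maass and Turán [MT94] that a single halfspace over $\{0,\ldots,N\}^D$ is learnable by halfspaces, with time and queries polynomial in $D$ and $\log N$.

**Corollary 4** *Fix $k$ and $d$. Boolean functions of $m$ polynomial inequalities of degree at most $k$ over $\{0,\ldots,n\}^d$ are learnable with time and queries polynomial in $m$ and $\log n$. The case $k=1$ gives all functions of $m$ halfspaces.*

**Proof:** Map each point to the values of its $D\le(k+1)^d$ monomials of degree at most $k$. Each inequality becomes a halfspace over $\{0,\ldots,n^k\}^D$. The algorithm of [MT94] therefore learns a single inequality in time $poly(\log n)$, using hypotheses from a class of VC-dimension at most $D+1$. On inconsistent answers, enforce its time bound and replace any missing output by a fixed halfspace. Now apply Theorem 3. □
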